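# Local filtering under mobile malicious attacks: an exact graph condition, PSPACE-completeness and doubly exponential convergence time

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the modified local filtering algorithm of Wang, Liu, Ishii and Johansson for distributed optimization against $F$ mobile malicious agents. We find a necessary and sufficient graph condition, and lower their in-degree requirement from $n/2+2F+1$ to the optimal value $\lfloor n/2\rfloor+F$. We then prove two lower bounds for every fixed $F\ge2$. First, deciding whether the algorithm works on a given network is PSPACE-complete. Second, there are networks on which it works but, with equal weights, needs $2^{2^{\Omega(n)}}$ rounds to halve the disagreement. This is optimal up to the constant in the top exponent. Both bounds hold on undirected networks where equal-weight filtering halves the disagreement in polynomially many rounds against every static attack.

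**Keywords:** Resilient distributed optimization, mobile adversaries, graph robustness, convergence time, computational complexity.

## 1. INTRODUCTION

Discarding extreme values is a standard defense of distributed algorithms against false data. When the corrupted agents are fixed, the networks on which this defense succeeds are known exactly. When the attackers move, Wang et al. (2023) showed that a modified Local Filtering (LF) algorithm succeeds on complete graphs with $n\ge 2F+1$, and on graphs with in-degrees at least $n/2+2F+1$. This paper asks how far these guarantees extend. Three lines of work are relevant.

*Static Adversaries:* Against $F$ static malicious agents, the usual filtering algorithms reach consensus exactly on $(F+1,F+1)$-robust graphs (LeBlanc et al., 2013; Sundaram and Gharesifard, 2019). Testing robustness is coNP-complete in general (Zhang et al., 2015), and a failure is always witnessed by two sets of nodes. The resulting convergence bounds are singly exponential in $n$, up to a logarithm in the exponent. Exponential delays occur already for averaging without faults (Charron-Bost et al., 2015).

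*Mobile Adversaries:* The attack model goes back to Buhrman et al. (1995). Bonomi et al. (2016) treated approximate agreement on complete graphs. Wang et al. (2022) obtained the degree condition above for consensus, and Wang et al. (2023) extended it to optimization. For non-complete graphs, these works give sufficient conditions only.

*Threshold Networks:* Synchronous threshold dynamics on an undirected graph reach period at most two in polynomial time (Goles et al., 1985). PSPACE-hardness is known for majority dynamics with directed edges (Chistikov et al., 2020) or with block-sequential updates (Goles et al., 2016). We borrow the idea of an alarm clique from the former, and that of directing signals by a clock from the latter. In our setting the graph is undirected and the updates are synchronous, so the attackers themselves must be forced to run the clock. The problem we embed is the avoidance of words with wildcards, shown to be PSPACE-complete by Itsykson et al. (2016).

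We make three contributions. First, we determine the exact graph condition and the optimal in-degree threshold. Second, for $F\ge2$ we show that the condition is PSPACE-complete. Hence, unless $\mathrm{NP}=\mathrm{PSPACE}$, no robustness notion with short, efficiently checkable witnesses is equivalent to it. Third, for $F\ge2$ we show that mobility alone can raise the convergence time from polynomial to doubly exponential on the same network.

Section 2 gives the model. Section 3 states the results and proves the graph condition. Section 4 constructs the examples behind the lower bounds, and Section 5 concludes.

## 2. PROBLEM FORMULATION

### 2.1 General notations

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph on $n$ nodes. An undirected edge stands for two opposite edges. We write $\mathcal N_i$ for the set consisting of $i$ and its in-neighbors. Fix $F\ge1$. We assume $|\mathcal N_i|\ge2F+1$ for all $i$, since otherwise the algorithm below is undefined. For $S\subseteq\mathcal V$, put
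$$\Phi(S)=\{i\in\mathcal V:\ |\mathcal N_i\setminus S|\le F\}.$$
Note that $\Phi(S)=\emptyset$ whenever $|S|\le F$.

### 2.2 Mobile malicious model

We use the $F$-total version of Buhrman's model. In round $k$, the attackers have overwritten the states of a set $\mathcal A(k)$ of at most $F$ nodes. Node $i$ broadcasts one value $y_i(k)$. This value is arbitrary if $i\in\mathcal A(k)$, and equals the state $x_i(k)$ otherwise. The attackers may then move. A node that they leave updates normally, with the corrupted $y_i(k)$ as its own value. Thus we index attacked sets by the round in which their false values are sent. An attack is *static* if $\mathcal A(k)$ does not depend on $k$.

Let $\overline x(k)$ and $\underline x(k)$ be the largest and smallest states outside $\mathcal A(k)$. The *disagreement* is $\Delta(k)=\overline x(k)-\underline x(k)$.

### 2.3 The modified LF dynamics

Node $i$ has a convex cost $f_i:\mathbb R\to\mathbb R$, with subgradients bounded by $L$ and a nonempty compact set of minimizers. Let $[\underline M,\overline M]$ be the convex hull of all local minimizers. The step-sizes satisfy $\alpha_k\ge0$, $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$.

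**Algorithm 1** (Wang et al., 2023). Node $i$ deletes the $F$ largest and the $F$ smallest of the values $y_j(k)$, $j\in\mathcal N_i$. It forms a convex combination $z_i(k)$ of the retained values, with every weight at least $\gamma>0$. It then sets
$$x_i(k+1)=z_i(k)-\alpha_kd_i(k),\qquad d_i(k)\in\partial f_i(z_i(k)).\tag{1}$$

A *filtering rule* is any update of the form (1) in which $z_i(k)$ is chosen, in any way, from the interval spanned by the retained values. These are exactly the choices that lie in the range of the uncorrupted received values whichever $F$ entries are false.

**Definition 1.** A rule *solves resilient optimization* on $\mathcal G$ if, for all costs, initial states and mobile attacks,
$$\Delta(k)\to0,\qquad \limsup_k\overline x(k)\le\overline M,\qquad\liminf_k\underline x(k)\ge\underline M.$$

We call $\operatorname{dist}(x,[-1,2])$ the *flat cost*. If all nodes have this cost and start in $[0,1]$, then every subgradient in (1) is zero.

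## 3. LIMITS OF THE MODIFIED LF ALGORITHM

### 3.1 Exact condition for general graphs

**Definition 2.** A *split* is a pair of disjoint sets of at least $F+1$ nodes each. A *chain* is a sequence of splits $(S_0,T_0),(S_1,T_1),\dots$ such that, for each $k\ge1$, the set
$$E_k=\big(S_k\setminus\Phi(S_{k-1})\big)\cup\big(T_k\setminus\Phi(T_{k-1})\big)$$
has at most $F$ nodes. The chain is *static* if $|\bigcup_kE_k|\le F$. The graph is *$F$-mobile-robust* if it has no infinite chain.

For comparison, $(F+1,F+1)$-robustness fails exactly when there are disjoint sets $S,T$ with $S\cap\Phi(S)\ne\emptyset$, $T\cap\Phi(T)\ne\emptyset$ and $|S\setminus\Phi(S)|+|T\setminus\Phi(T)|\le F$. It therefore says that there is no *constant* infinite chain.

There are fewer than $3^n$ splits, and a chain that repeats a split yields an infinite one. So a graph is $F$-mobile-robust if and only if all its chains have fewer than $3^n$ terms.

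**Theorem 1.** *If $\mathcal G$ is $F$-mobile-robust, then Algorithm 1 solves resilient optimization on $\mathcal G$. Otherwise, no filtering rule does.*

The proof adapts the shrinking-threshold argument of LeBlanc et al. (2013) and the safety argument of Sundaram and Gharesifard (2019).

**Lemma 1.** *If every chain has fewer than $H$ terms, then Algorithm 1 satisfies*
$$\Delta(k+H)\le\Big(1-\frac{\gamma^H}2\Big)\Delta(k)+2L\sum_{t=k}^{k+H-1}\alpha_t.\tag{2}$$
*For static attacks, it suffices that every static chain has fewer than $H$ terms.*

*Proof.* Put $\sigma_t=L(\alpha_k+\dots+\alpha_{k+t-1})$ and $\epsilon_t=\gamma^t\Delta(k)/2$. Retained values lie in the range of the uncorrupted states. Hence in round $k+t$ they lie in $[\underline x(k)-\sigma_t,\overline x(k)+\sigma_t]$. Define the disjoint sets
$$S_t=\{i:y_i(k+t)>\overline x(k)+\sigma_t-\epsilon_t\},\qquad T_t=\{i:y_i(k+t)<\underline x(k)-\sigma_t+\epsilon_t\}.$$
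A node outside $\Phi(S_t)$ retains a value that is at most $\overline x(k)+\sigma_t-\epsilon_t$. Its next state is thus at most $\overline x(k)+\sigma_{t+1}-\epsilon_{t+1}$. It follows that $S_{t+1}\setminus\Phi(S_t)\subseteq\mathcal A(k+t+1)$, and likewise for $T$.

If the pairs $(S_t,T_t)$, $0\le t<H$, were all splits, they would form a chain, which is static for a static attack. By symmetry, we may therefore assume that $|S_t|\le F$ for some $t<H$. Then $\Phi(S_t)=\emptyset$, so $\overline x(k+t+1)\le\overline x(k)+\sigma_{t+1}-\epsilon_{t+1}$. Consequently $\overline x(k+H)\le\overline x(k)+\sigma_H-\epsilon_H$. Together with $\underline x(k+H)\ge\underline x(k)-\sigma_H$, this gives (2). ∎

*Proof of Theorem 1.* On an $F$-mobile-robust graph, (2) holds with $H=3^n$. Since $\alpha_k\to0$, we get $\Delta(k)\to0$.

For safety, fix $\epsilon>0$. All subgradients on $[\overline M+\epsilon,\infty)$ are at least some $\delta>0$. Once $L\alpha_k\le\epsilon$, we have
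$$\overline x(k+1)\le\max\{\overline x(k)-\delta\alpha_k,\ \overline M+2\epsilon\}.$$
As $\sum_k\alpha_k=\infty$, eventually $\overline x(k)\le\overline M+2\epsilon$. The lower bound is symmetric.

Conversely, take an infinite chain and flat costs. Start with $1$ on $S_0$ and $0$ elsewhere. Let $\mathcal A(0)=\emptyset$ and $\mathcal A(k)=E_k$ for $k\ge1$. Attacked nodes send $1$ if they lie in $S_k$, and $0$ if they lie in $T_k$. If all of $S_k$ sends $1$, then the nodes of $\Phi(S_k)$ retain only the value $1$, and similarly for $T_k$. By induction, $S_k$ sends $1$ and $T_k$ sends $0$ in every round. Both sets contain uncorrupted nodes, so $\Delta(k)=1$ for all $k$. ∎

**Corollary 1.** *If all in-degrees are at least $\lfloor n/2\rfloor+F$, then Algorithm 1 solves resilient optimization, and (2) holds with $H=2$. For every $n\ge2F+2$, there is a directed graph with minimum in-degree $\lfloor n/2\rfloor+F-1$ on which no filtering rule solves it.*

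*Proof.* In a chain with two terms, $\Phi(S_0)$ and $\Phi(T_0)$ are nonempty. Under the degree assumption this forces $|S_0|,|T_0|\ge\lfloor n/2\rfloor+1$, which is impossible.

For the second claim, take cliques of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, and give each node $F$ in-neighbors in the other clique. The two cliques form a constant infinite chain. ∎

Corollary 1 covers both graph classes of Wang et al. (2023). The next two results concern sparser networks.

### 3.2 Hardness result

Call a graph *statically fast* if its static chains have fewer than nine terms. Such a graph is $(F+1,F+1)$-robust, and (2) holds with $H=9$ under every static attack.

**Theorem 2.** *Fix $F\ge2$ and $\epsilon>0$. Deciding whether Algorithm 1 solves resilient optimization on a given graph is PSPACE-complete. It remains so for statically fast graphs in either of the following classes:*

*(a) undirected graphs;*

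*(b) directed graphs with all in-degrees at least $n/2-n^\epsilon$.*

By Theorem 1, the same holds for deciding whether any filtering rule succeeds.

### 3.3 Convergence time result

**Theorem 3.** *Fix $F\ge2$. There is a constant $\kappa$ such that the following holds for all integers $m\ge2$ and $n\ge\kappa m$. There are an undirected, statically fast, $F$-mobile-robust graph on $n$ nodes, initial states in $\{0,1\}$, and a mobile attack for which Algorithm 1 satisfies*
$$\Delta(k)\ge1-k\exp(-\gamma2^m)\qquad\text{for all }k.\tag{3}$$
*This holds for all weights bounded below by $\gamma$, provided that each subgradient step of node $i$ from a point $z\in[0,1]$ ends between $z$ and $x_i(0)$, inclusive. The same statement holds for a directed graph with all in-degrees at least $n/2-\kappa m$.*

The proviso holds for the flat cost with any step-sizes. It also holds for differentiable costs equal to $(x-x_i(0))^2/2$ on $[0,1]$, if $\alpha_k\le1$.

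Define the *halving time* of a graph as the least $k$ for which $\Delta(k)\le1/2$ is guaranteed, with equal weights, flat costs and initial states in $[0,1]$.

**Corollary 2.** *For fixed $F\ge2$, the largest halving time of an $F$-mobile-robust graph on $n$ nodes is $2^{2^{\Theta(n)}}$. The lower bound is attained by undirected graphs whose halving time under static attacks is at most $18n^9$.*

*Proof.* Here we may take $\gamma=1/n$ and drop the last term of (2). So $2Hn^H$ rounds suffice. Use $H=3^n$ for mobile attacks, and $H=9$ for static attacks on statically fast graphs. The lower bound is (3) with $m=\lfloor n/\kappa\rfloor$. ∎

## 4. CONSTRUCTION OF THE EXAMPLES

Fix $F\ge2$. Our networks contain two large cliques. To keep their values apart, two attackers must move so as to spell out a binary sequence, and the rest of the network checks this sequence. We first describe the checking as a one-player game.

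### 4.1 A marking game

A *board* is an undirected graph with six *hubs* $g,h_0,h_1,h_2,w_0,w_1$ and further nodes called *cells*. It comes with a family of *forbidden sets*, each of one to three nodes. This family always includes $\{h_0,h_1,h_2\}$ and $\{w_0,w_1\}$. Put $U_a=\{h_0,h_1,h_2\}\setminus\{h_a\}$, with indices modulo 3.

A *move* is a pair $(a,b)$ with *clock* $a\in\{0,1,2\}$ and *bit* $b\in\{0,1\}$. It *covers* the hubs $h_a$ and $w_{1-b}$. A *play* is a sequence of moves $(a_k,b_k)$. It determines sets $Z_k$ of *marked* cells, initially empty, and sets of *exposed* nodes
$$X_k=Z_k\cup U_{a_k}\cup\{g,w_{b_k}\}.$$
A cell belongs to $Z_{k+1}$ if and only if its closed neighborhood in the board contains at least three nodes of $X_k$. The play is *legal* if no $X_k$ contains a forbidden set. The rule is monotone: extra marks at one time can only add marks later.

### 4.2 From the game to a network

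Add $F-2$ nodes called *pins*, each forming a forbidden singleton. Let $W$ consist of the board nodes and the pins. Add two disjoint cliques $P$ and $Q$. A *private neighbor* in a clique is a node with no other neighbor outside that clique. Keep the board edges, and add the following undirected edges.

1. Every node of $W$ gets $2F+1$ private neighbors in $P$.
2. Every hub and pin gets $2F+1$ private neighbors in $Q$. Every cell gets $F-2$ private neighbors in $Q$.
3. For each forbidden set $B$, choose $3F+1$ further nodes of $P$, called its *guards*. Join each guard to all of $B$ and to $F+1-|B|$ private neighbors in $Q$.

We take $|P|$ and $|Q|$ to differ by at most one. Any $n$ above a constant multiple of $|W|$ plus the number of forbidden sets is possible.

The *dense version* of the network has, in addition, all directed edges from $P$ to $W$. Its in-degrees are at least $n/2-|W|$. All arguments below apply to both versions.

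**Lemma 2.**

*(i) In a legal play, put $S_k=(P\cup W)\setminus X_k$. Then $\Phi(S_k)$ contains $P$ and all cells outside $Z_{k+1}$, and the pairs $(S_k,Q)$ form a chain.*

*(ii) Consider a chain with indices $0,\dots,K$, where $K$ may be infinite. For $1\le k\le K-3$, the set $E_k$ consists of the pins and the two hubs covered by some move. These moves form a legal play.*

*In particular, the network is $F$-mobile-robust if and only if there is no infinite legal play.*

*Proof.* (i) A guard of $B$ has at most $(|B|-1)+(F+1-|B|)=F$ in-neighbors outside $S_k$. Any other node of $P$ has at most one. A cell outside $Z_{k+1}$ has at most $2+(F-2)$ members of its closed neighborhood outside $S_k$. Each node of $Q$ has at most one in-neighbor outside $Q$, so $Q\subseteq\Phi(Q)$. Thus $E_{k+1}$ contains only pins and covered hubs, of which there are $F$.

(ii) Say that a set *holds* a clique if it misses at most $F$ of its nodes. Both cliques have at least $2F+1$ nodes, so two disjoint sets cannot hold the same clique. If $S_k$ does not hold a clique, then $\Phi(S_k)$ is disjoint from it, and so $S_{k+1}$ does not hold it either.

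Suppose that $S_k$ holds neither clique, where $k\le K-2$. Then $S_{k+1}$ has at most $F$ nodes in $P\cup Q$. Every $\mathcal N_i$ has at least $2F+1$ nodes there, so $\Phi(S_{k+1})=\emptyset$. This contradicts $|S_{k+2}|\ge F+1$. The same arguments apply to $T_k$. After interchanging the two sides if necessary, $S_k$ holds $P$ and $T_k$ holds $Q$ for all $k\le K-2$. In particular, $|S_k\cap Q|\le F$.

Next, $S_k$ meets every forbidden set $B$ for $k\le K-3$. Otherwise, at least $2F+1$ guards of $B$ have $F+1$ in-neighbors outside $S_k$, because at most $F$ guards have a private neighbor in $S_k$. At least $F+1$ of these guards lie outside $S_{k+1}$. This is impossible, since $S_{k+1}$ holds $P$.

Now let $1\le k\le K-3$. Every hub, pin and node of $Q$ has at least $2F+1$ nodes of $Q$ in its closed neighborhood, and so lies outside $\Phi(S_{k-1})$. The pin singletons, $\{h_0,h_1,h_2\}$ and $\{w_0,w_1\}$ are $F$ disjoint forbidden sets. Hence $E_k$ consists of exactly one node from each of them, which defines a move. It follows that $S_k$ contains no node of $Q$ and no uncovered hub, and that $E_k$ contains no cell.

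Play these moves, starting with $Z_1=\emptyset$. We claim that $X_k\cap S_k=\emptyset$ throughout. This is true for $k=1$. If it is true for some $k<K-3$, then a cell of $Z_{k+1}$ has at least $3+(F-2)$ members of its closed neighborhood outside $S_k$. The cell lies in neither $\Phi(S_k)$ nor $E_{k+1}$, and hence not in $S_{k+1}$. This proves the claim. Since $S_k$ meets every forbidden set, the play is legal. ∎

### 4.3 A board that detects patterns

A *pattern* is a word $\pi=\pi_1\cdots\pi_r$ over $\{0,1,*\}$ with $\pi_1\ne *$. The symbol $*$ matches either bit. A *track* for $\pi$ is a path of cells $c_0,\dots,c_{3r-1}$, joined to hubs as follows:

- $c_0$ is joined to $U_0\cup\{w_{\pi_1}\}$;
- for $s\ge2$ with $\pi_s\ne*$, the cell $c_{3s-3}$ is joined to $g$ and $w_{\pi_s}$;
- every other cell $c_j$ is joined to $U_j$.

For a finite set $\Pi$ of patterns, the board $\mathcal B(\Pi)$ has the following parts, which share only hubs.

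*Detectors.* Each $\pi\in\Pi$ has a track, whose last cell is a forbidden singleton.

*Pilots.* Each one-letter pattern $\beta\in\{0,1\}$ has a track $c_0^\beta,c_1^\beta,c_2^\beta$. We forbid
$$\{c_0^0,c_0^1\},\qquad\{c_0^\beta,h_0,h_1\},\qquad\{c_1^\beta,h_2\},\qquad\{c_2^\beta,h_0\}.\tag{4}$$

*Timers.* For each $\beta\in\{0,1\}$ and each $(e,e')\in\{(h_0,g),(h_1,h_2)\}$, there are two adjacent cells $u,v$. We join $u$ to $e,e',w_\beta$, and join $v$ to $e,w_\beta$. We forbid $\{v,e,w_\beta\}$.

The *standard play* of a binary sequence replaces each bit $b$ by the block of four moves
$$(0,b),\ (0,b),\ (1,1-b),\ (2,1-b).$$

**Lemma 3.** *In a standard play, the last cell of a track for $\pi$ is marked exactly at the times directly after a block that completes an occurrence of $\pi$. No forbidden set of a pilot or timer is ever fully exposed.*

*Proof.* We show by induction that between blocks, the marked cells of a track are the cells $c_{3s-1}$ for which the last $s$ bits match $\pi_1\cdots\pi_s$.

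Consider a block for the bit $b$. Call $c_{3s-3}$ *mismatched* if $\pi_s=1-b$. Any other cell $c_j$ has one exposed hub when the clock differs from $j$ modulo 3. When the clock equals $j$ modulo 3, it has two, or three if $j=0$. A mismatched cell always has at most two exposed hubs. Unless it is $c_0$, it has only one during the first two moves.

While the marks lie in one residue class modulo 3, each closed neighborhood contains at most one mark. The first move therefore advances each mark by one cell and creates a mark on $c_0$. The exceptions are that mismatched cells receive no mark, and that a mark on the last cell disappears. The second move changes nothing. The third and fourth moves each advance all marks by one cell. A mismatched cell stays unmarked, since its closed neighborhood contains no mark during the last three moves. This completes the induction.

In the pilots, only $c_0^b$ is marked during the second and third moves, whose clocks are 0 and 1. Only $c_1^b$ is marked during the fourth move, whose clock is 2. Only $c_2^b$ is marked during the next move, whose clock is 0. So no set in (4) is fully exposed.

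Consider a timer with $(e,e')=(h_0,g)$. Both $e$ and $w_\beta$ are exposed only in the last two moves of a block for $1-\beta$. The first two moves of that block cover both of these hubs. Hence $v$ is unmarked after the first move, and both cells are unmarked after the second. The cell $v$ is then still unmarked after the third move, as required.

Consider a timer with $(e,e')=(h_1,h_2)$ that is unmarked at the start of a block. In a block for $1-\beta$, neither cell has three exposed hubs, so both stay unmarked. In a block for $\beta$, the marked cells after the four moves are $\{u\}$, $\{u,v\}$, $\{u\}$ and $\emptyset$. Thus $v$ is marked only during the third move, which covers $e$, and the timer ends the block unmarked. ∎

The next lemma shows that departing from the standard play does not help.

**Lemma 4.** *On $\mathcal B(\Pi)$, and on any board obtained from it by adding cells, edges or forbidden sets, the following hold.*

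*(i) Any five consecutive moves of a legal play include a zero clock and a nonzero clock.*

*(ii) An infinite legal play determines bits $\beta_1,\beta_2,\dots$ and times $t_1<t_2<\cdots$ with this property: if an occurrence of $\pi$ ends at $\beta_j$, then the last cell of every track for $\pi$ is marked at time $t_j$. In particular, $\beta_1\beta_2\cdots$ avoids $\Pi$.*

*Proof.* (i) Otherwise, one of the two pairs $(e,e')$ stays exposed for five moves. Some $w_\beta$ is exposed in three of them. In the corresponding timer, the first of these three moves marks $u$, which then stays marked. The second marks $v$, which also stays marked. During the third, $\{v,e,w_\beta\}$ is exposed, a contradiction.

(ii) A move $(0,b)$ marks $c_0^b$. By (4), the next clock is not 2. If it is 0, then $c_0^b$ stays marked, so the bit must again be $b$. If it is 1, then $c_1^b$ becomes marked. This forces clock 2, which marks $c_2^b$ and in turn forces clock 0.

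Together with (i), this shows that after a finite prefix the play consists of blocks
$$(0,\beta_j),\dots,(0,\beta_j),(1,\cdot),(2,\cdot).$$
Let $t_j$ be the time directly after the $j$th block.

Consider a track for $\pi$. Suppose that $\beta_j$ matches $\pi_s$, and that either $s=1$ or $c_{3s-4}$ is marked before the block. Then $c_{3s-3}$ is marked after each zero-clock move of the block. The last two moves mark $c_{3s-2}$ and then $c_{3s-1}$. Induction on $s$ finishes the proof. ∎

By Lemmas 2–4,
$$\text{the network of }\mathcal B(\Pi)\text{ is }F\text{-mobile-robust}\iff\text{no infinite binary sequence avoids }\Pi.\tag{5}$$

Moreover, the network of every board in Lemma 4 is statically fast. Indeed, a chain with nine terms gives five legal moves by Lemma 2(ii). Two of them have different clocks, so $|\bigcup_kE_k|>F$.

### 4.4 Proof of Theorem 2

An infinite chain exists if and only if there is a chain with $3^n$ terms. Such a chain can be guessed term by term in polynomial space. Membership in PSPACE follows from Theorem 1 and Savitch's theorem.

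For hardness, we give an explicit encoding into patterns, which is used again in Section 4.5. Encode a *letter* $(\xi,\varphi)\in\{0,1\}^2$ by the codeword $110\xi0\varphi0$. We call $\xi$ its digit and $\varphi$ its flag. In a concatenation of codewords, $11$ occurs exactly at the starts of codewords.

Let $\Pi_0$ be the set of binary words of length nine that occur in no such concatenation. A sequence avoiding $\Pi_0$ contains $11$, and each $11$ begins a codeword followed by another $11$. Hence the sequence is a concatenation of codewords after a finite prefix.

Prescribing some digits and flags among $\ell$ consecutive letters amounts to one pattern of length $7\ell$. This pattern starts with $11$, so it can match only at the start of a codeword. In particular, each of the following rules is imposed by forbidding one pattern of length $O(m)$:

- **R1.** Among any $m$ consecutive flags, at least one equals 1.
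- **R2.** If $\varphi_t=1$, then $\varphi_{t+m}=1$.

We reduce from periodic satisfiability, which is PSPACE-complete (Orlin, 1981). Its input is a CNF formula $\psi(Y,Y')$ in $2m$ variables. The question is whether there are $Y_0,Y_1,\ldots\in\{0,1\}^m$ with $\psi(Y_j,Y_{j+1})$ true for all $j$. One-sided and two-sided sequences give the same problem, since either exists exactly when a periodic one does.

Let $\Pi$ consist of $\Pi_0$, the patterns for R1 and R2, and one pattern for each non-tautological clause. The pattern of a clause says that $\varphi_t=1$ and that $(\xi_t,\dots,\xi_{t+2m-1})$ falsifies the clause.

A solution $(Y_j)$ gives a sequence avoiding $\Pi$: list its digits, and set the flag to 1 exactly at the start of each $Y_j$. Conversely, a sequence avoiding $\Pi$ has flags equal to 1 at $t,t+m,t+2m,\dots$ for some $t$. The groups of $m$ digits starting there form a solution.

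By (5), the network of $\mathcal B(\Pi)$ is $F$-mobile-robust exactly when $\psi$ has no solution. It is undirected, statically fast and computable in polynomial time. Since PSPACE is closed under complement, this proves (a). For (b), take the dense version with $n\ge|W|^{1/\epsilon}$. ∎

### 4.5 Proof of Theorem 3

A long chain alone gives only an exponential delay. We will build a board with no infinite legal play, together with an infinite play whose exponentially long segments are all legal when played from the empty marking. Information about the eventual violation must then be stored for exponentially many rounds, and averaging weakens it in each of them.

*Step 1: A counter.* Let $\Pi$ consist of $\Pi_0$ and the patterns that impose R1, R2 and the following rule.

- **R3.** $\xi_{t+m}\ne\xi_t$ if and only if $\varphi_t=1$ or $(\xi_{t-1},\xi_{t+m-1})=(1,0)$.

Rule R3 involves five bits, so it needs a bounded number of patterns of length $O(m)$. Let $\omega$ be the pattern saying that $\varphi_t=1$ and $(\xi_{t-1},\xi_{t+m-1})=(1,0)$.

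Every sequence avoiding $\Pi$ contains $\omega$ infinitely often. To see this, note that by R1 and R2 the flags are eventually $m$-periodic and not all zero. Take consecutive positions $t<t'$ with flag 1 in the periodic part. Read $\xi_{t+jm},\dots,\xi_{t'-1+jm}$ as a binary number, least significant digit first. By R3, this number increases by one modulo $2^{t'-t}$ when $j$ increases by one. Each overflow gives an occurrence of $\omega$.

Let $\mathbf s$ be the encoded sequence whose flags equal 1 exactly at the multiples of $m$, and whose digits list $0,1,2,\dots$ modulo $2^m$. It avoids $\Pi$, and its occurrences of $\omega$ are $m2^m$ letters apart.

*Step 2: A memory cell.* Add to $\mathcal B(\Pi)$ two tracks for $\omega$, with last cells $c'$ and $c''$. Add a cell $\lambda$ joined to $c'',h_0,h_1,h_2$. The only new forbidden set is $\{\lambda,c'\}$. Exactly two of the hubs $h_a$ are exposed at any time. So $\lambda$ becomes marked one step after $c''$ first does, and stays marked.

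This board has no infinite legal play. By Lemma 4(ii), such a play would give a sequence avoiding $\Pi$. One occurrence of $\omega$ would mark $\lambda$ permanently, and a later occurrence would mark $c'$.

The network is therefore $F$-mobile-robust and statically fast. The board has $O(m)$ nodes and $O(1)$ forbidden sets. For a suitable $\kappa$, every size $n\ge\kappa m$ is thus available, and the dense version has in-degrees at least $n/2-\kappa m$.

*Step 3: Legal segments.* Put $D=2^m$. We claim that any segment of at most $D+1$ consecutive moves of the standard play of $\mathbf s$ is legal when played from the empty marking.

By monotonicity, we may extend the segment backwards to the start of a block. It is then an initial part of a standard play, with at most $D+4$ moves. By Lemma 3, no forbidden set of $\mathcal B(\Pi)$ is fully exposed.

Occurrences of $\omega$ are $28m2^m>D+4$ moves apart, so $c'$ is marked at most once. As long as $\lambda$ is unmarked, the two new tracks evolve identically. Hence $\lambda$ is still unmarked when $c'$ is first marked. This proves the claim.

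*Step 4: The attack.* Start with state 0 on $Q$ and state 1 elsewhere. In round $k$, attack the pins and the two hubs covered by move $k$ of the standard play of $\mathbf s$. All attacked nodes send 1.

By the proviso on the subgradient steps, all values stay in $[0,1]$. A node of $Q$ receives at most one nonzero value, so it stays at 0. Outside $Q$, we have $x_i(k+1)\ge z_i(k)$. Let
$$\mu(k)=\min\{x_i(t):i\in P,\ t\le k\}.$$

Fix $k$, and restart the game from the empty marking at time $s=\max\{0,k-D\}$. By Step 3, this play is legal through time $k$. For $s\le t\le k$, let $S_t$ be the sets of Lemma 2(i). Put $\eta_t=(1-\gamma)^{t-s}$ if $s>0$, and $\eta_t=0$ if $s=0$. We claim that
$$y_i(t)\ge\mu(k)-\eta_t\qquad\text{for all }i\in S_t,\ s\le t\le k.\tag{6}$$

This is clear for nodes of $P$, pins and covered hubs, so only unmarked cells need attention. At $t=s$ it holds because all values are nonnegative if $s>0$, and because all cells start at 1 if $s=0$.

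Assume (6) at a time $t<k$, and let the cell $i$ be unmarked at time $t+1$. By Lemma 2(i), $i\in\Phi(S_t)$, so all its retained values are at least $\mu(k)-\eta_t$. The cell has more than $F$ in-neighbors in $P$, so its largest retained value is at least $\mu(k)$. That value has weight at least $\gamma$. Therefore
$$x_i(t+1)\ge z_i(t)\ge\mu(k)-(1-\gamma)\eta_t=\mu(k)-\eta_{t+1},$$
which proves (6).

Finally, Lemma 2(i) gives $P\subseteq\Phi(S_k)$. By (6),
$$\mu(k+1)\ge\mu(k)-\eta_k\ge\mu(k)-(1-\gamma)^D.$$
Neither clique is ever attacked, and $\mu(0)=1$. Hence
$$\Delta(k)\ge\mu(k)\ge1-k(1-\gamma)^D\ge1-k\exp(-\gamma2^m).\qquad∎$$

## 5. CONCLUSION

The in-degree requirement of the modified LF algorithm can be lowered to $\lfloor n/2\rfloor+F$ and no further. For general networks, the exact requirement is the absence of an infinite chain. With two or more mobile attackers, this property is PSPACE-complete, and it permits doubly exponential convergence time. Both effects occur on undirected networks that handle static attacks quickly.

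Theorems 2 and 3 leave the case $F=1$ open. The lower bounds also concern filtering only. Protocols that relay messages, or that tell a node it has just been cured, would need a separate analysis.
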